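\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SK}{\mathcal{S}_{\mathsf{K}}}
\newcommand{\FK}{\overline{\mathcal{S}}_{\mathsf{K}}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\hi}{\overline{\phi}}

\title{Stability of Scheduled Multi-access Communication with Random
Coding and Independent Decoding:\\ A Short Proof by Comparison with a
Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sayee and Mukherji bounded the stability region of a multi-access system
with random coding and independent decoding, in which messages of
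finitely many classes arrive in i.i.d.\ batches with finite second
moments and at most $\K$ are transmitted at a time. We give a short
proof that compares the unfinished work, path by path, with a random
walk, and needs no drift criterion for positive recurrence or
transience. It yields (1) inner and outer bounds for non-idling
policies, which tend to a threshold independent of the received powers
as $\K\to\infty$, (2) stabilizability by state-independent policies
strictly inside an explicit region, and (3) an outer bound for all
stationary policies, which in nats meets that region as the message
alphabets grow. Transience is proved for all but finitely many states,
and hence on every infinite communicating class. Examples show that the
finite exception is needed, and that two of the original assertions can
fail in boundary cases, which we exclude.
\end{abstract}

\section{Introduction}

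The random-coding bound turns a target error probability into an amount
of service: a message can be decoded once the error exponents collected
over its channel uses add up to a prescribed number. Telatar and
Gallager~\cite{TG} used this to model a Gaussian multi-access channel
with Poisson arrivals as a processor-sharing queue. In their system
every message starts transmitting on arrival, all powers are equal, and
each message is decoded with the others treated as noise. Unequal powers
were considered in~\cite{MRS}.

Sayee and Mukherji~\cite{SM} studied a slotted version with quasi-static
flat fading and a scheduler that admits at most $\K$ messages per slot.
A \emph{non-idling} policy fills as many of the $\K$ places as it can. A
\emph{state-independent} policy draws its schedule from a fixed
distribution. The main result of~\cite{SM} is spread over four theorems
and their corollaries, and has three parts: (1) inner and outer bounds
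for non-idling policies, with a common limit as $\K\to\infty$ that does
not involve the received powers, (2) an inner bound for
state-independent policies, and (3) an outer bound for all stationary
policies, which for large message alphabets approaches the same
interference-limited region as the inner bound in~(2).

The proof outlined in~\cite{SM} applies a $c$-regularity criterion to
three quadratic Lyapunov functions, and a transience
criterion~\cite{MT} to three functions of the form $1-\theta^{r}$, for
each of which a suitable $\theta$ must be found. Sayee's
thesis~\cite[Chapters 2, 3 and Appendix A]{Say}, the only other
treatment we know, organizes the argument around general drift
conditions for $c$-regularity and transience.

In the present work we prove all three parts without these functions or
criteria. The observation is that, from the last slot in which fewer
than $\K$ messages were present, the unfinished work is controlled by a
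sum of i.i.d.\ variables that does not depend on the state of the chain.
The only second-moment calculation left is one line about that sum. The
only limit theorems needed for the three parts are the strong law of
large numbers and the convergence of averaged transition probabilities
of a countable Markov chain. The argument also bounds the mean number of
messages uniformly in time, and it requires neither irreducibility nor
independence between classes.

The tools are classical. The comparison process is that of
Lindley~\cite{Lin} and Loynes~\cite{Loy}, and the one-line calculation
is Kingman's~\cite{Kin}, carried out at a finite time. The outer bound
uses the averaging of schedules familiar from~\cite{TE,Nee}. The passage
from a bounded mean backlog to a stationary law is also standard;
see~\cite[Section IV]{Nee}. Our measures of work are those inside the
Lyapunov functions of~\cite{SM}, apart from one correction for
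overshoot, and the balance equation~\eqref{eq:balance} appears
in~\cite[Section 2.3]{Say}. What we contribute is the reduction of the
whole result to these tools.

Three qualifications are needed, because the statements of~\cite{SM},
read literally, have counterexamples. First, an overloaded system can
have a finite recurrent class (Example~\ref{ex:finite}), so we prove
transience outside a finite set of states. Second, the outer bound for
non-idling policies is stated in~\cite{SM} with a weak inequality. We
prove it under strict inequality, and also at equality unless every
service requirement involved is an exact sum of service quanta; in that
remaining case it can fail (Example~\ref{ex:equality}). Third, the inner
bound for state-independent policies can fail on the boundary of its
region (Example~\ref{ex:boundary}), and we prove it strictly inside.

Section~\ref{sec:model} sets up the model and proves the comparison
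lemmas. Sections~\ref{sec:nonidling} and~\ref{sec:indep} apply them to
non-idling and to state-independent policies, and
Section~\ref{sec:outer} proves the general outer bound. Theorems and
corollaries are numbered like their counterparts in~\cite{SM}.

\section{Model and Method of Analysis}\label{sec:model}

Fix $0<\rho\le1$, a bandwidth $W$ and a noise power $N_0W>0$. A message
of class $(l,j)$, where $1\le l\le L$ and $1\le j\le J$, has received
power $P_j>0$, alphabet size $M_l\ge2$ and tolerable error probability
$P_{e,l}\in(0,1)$. Its service requirement is
\[
S_l=-\ln P_{e,l}+\rho\ln M_l .
\]
A schedule is a vector $s=(s_{lj})$ of non-negative integers with sum at
most $\K$. It is \emph{full} if the sum is $\K$. We write $\SK$ for the
set of schedules, $\FK$ for the set of full ones, and
$P(s)=\sum_{l,j}s_{lj}P_j$. If $s$ contains a message of power class
$j$, the service quantum of that message is
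\begin{equation}\label{eq:quantum}
\phi_j(s)=\rho\ln\left(1+\frac{P_j}{(1+\rho)(N_0W+P(s)-P_j)}\right);
\end{equation}
otherwise $\phi_j(s)=0$. Removing other messages from a schedule can
only increase a message's quantum. Let $\lo_j$ and $\hi_j$ be the least
and greatest values of $\phi_j(s)$ over full schedules containing power
class $j$, and let $\lo=\min_{s\in\FK}\sum_{l,j}s_{lj}\phi_j(s)$.

The state $X_t$ lists the messages present at the start of slot $t$,
each with its class and its residual requirement $x>0$. A stationary
policy selects at most $\K$ of them, using the state and possibly fresh
randomness. If the selected messages form the schedule $s$, each has its
residual reduced by its quantum $\phi_j(s)$, and leaves if the result is
not positive. Then $A_{lj}(t)$ new messages of class $(l,j)$ join. The
arrival vectors are i.i.d., independent of the past and of the
selection, with mean $\E A=(\E A_{lj})$ and finite second moments. Thus
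$\{X_t\}$ is a Markov chain.

Let $n(\alpha)$ be the number of messages in state $\alpha$. A residual
is a positive number of the form $S_l$ minus a sum of quanta
$\phi_j(s)$, so it takes finitely many values. Hence \emph{each set
$\{\alpha:n(\alpha)\le N\}$ is finite}.

The chain need not be irreducible. We call it \emph{stable} if from
every state it almost surely enters a positive recurrent class, and the
stationary mean of $n$ is finite on every such class. We call it
\emph{unstable} if all but finitely many states are transient. On an
infinite closed communicating class these are exactly the two
conclusions of~\cite{SM}: positive recurrence with finite stationary
mean, and transience. With Poisson arrivals and a non-idling policy, for
instance, the states reachable from the empty state form such a class.

A \emph{weight} gives each message a number $g\ge0$ that depends on its
class and is non-decreasing in its residual. It takes finitely many
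values; let $G$ be the largest. Let $Z_t$ be the total weight in $X_t$,
$a_t$ the weight that arrives in slot $t$, and $D_t\ge0$ the weight
removed by service in that slot, a departing message losing all of its
weight. Then
\begin{equation}\label{eq:balance}
Z_{t+1}=Z_t-D_t+a_t ,
\end{equation}
and the $a_t$ are i.i.d.\ with finite second moment. Let $\nu_t$ be the
number of messages of positive weight in $X_t$.

\begin{lemma}\label{lem:upper}
Let $b_t$ be random variables with values in a bounded interval
$[0,b^*]$ such that the $\xi_t=a_t-b_t$ are i.i.d.\ with mean
$-\varepsilon<0$. If $D_t\ge b_t$ whenever $\nu_t\ge\K$, then
$\sup_t\E_\alpha\nu_t<\infty$ for every initial state $\alpha$.
\end{lemma}

\begin{proof}
Fix $t\ge1$. Let $u$ be the last slot before $t$ with $\nu_u<\K$, or
$u=0$ if there is none. Then $Z_u\le Z_0+G\K$, $D_u\ge b_u-b^*$, and
$D_i\ge b_i$ for $u<i<t$. Summing~\eqref{eq:balance} from $u$ gives
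\[
Z_t\le Z_0+G\K+b^*+Q_t,\qquad\text{where}\quad
Q_t=\max_{0\le v\le t}\ \sum_{v\le i<t}\xi_i .
\]
We have $Q_{t+1}=\max(Q_t+\xi_t,0)$, with $\xi_t$ independent of $Q_t$.
Omitting $v=0$ from the maximum that defines $Q_{t+1}$ leaves a variable
with the law of $Q_t$. Therefore
\[
\E Q_t^2\le\E Q_{t+1}^2\le\E(Q_t+\xi_t)^2
=\E Q_t^2-2\varepsilon\,\E Q_t+\E\xi_0^2 .
\]
All terms are finite because $0\le Q_t\le\sum_{i<t}|\xi_i|$. So
$\E Q_t\le\E\xi_0^2/(2\varepsilon)$, and $\E_\alpha Z_t$ is bounded.
Finally, $\nu_t$ is at most $Z_t$ divided by the least positive weight.
\end{proof}

\begin{lemma}\label{lem:chain}
If $\sup_t\E_\alpha n(X_t)<\infty$ for every $\alpha$, the chain is
stable.
\end{lemma}

\begin{proof}
For any countable chain, the averages
$q_T(\alpha,\beta)=T^{-1}\sum_{t<T}\Prob_\alpha(X_t=\beta)$ tend to $0$
if $\beta$ is not positive recurrent, and to $\mu(\beta)$ if $\alpha$
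and $\beta$ lie in a positive recurrent class with stationary law
$\mu$~\cite[Chapter 5]{Dur}. Let $R$ be the set of positive recurrent
states and $C=\sup_t\E_\alpha n(X_t)$. By Markov's inequality,
\[
\Prob_\alpha(X_t\notin R\text{ for all }t)\le\frac CN
+\sum_{\beta\notin R,\ n(\beta)\le N}q_T(\alpha,\beta).
\]
The sum has finitely many terms. Letting $T\to\infty$ and then
$N\to\infty$ shows that the left side is $0$. If $\alpha\in R$, Fatou's
lemma gives $\sum_\beta\mu(\beta)n(\beta)\le C$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $b$ be a constant with $0\le b<\E a_0$. If $D_t\le b$ whenever
$n(X_t)\ge\K$, the chain is unstable.
\end{lemma}

\begin{proof}
By the strong law, $H_t=\sum_{i<t}(a_i-b)\to\infty$ almost surely.
Choose $T\ge1$ so that, with positive probability, $H_t\ge G\K$ for all
$t\ge T$. Work on this event, starting from any $\alpha$ with
$n(\alpha)\ge\K T$. At most $\K$ messages leave per slot, so
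$n(X_t)\ge\K$ for $t<T$. If $t\ge T$ and $n(X_i)\ge\K$ for all $i<t$,
then~\eqref{eq:balance} gives
\[
G\,n(X_t)\ge Z_t\ge H_t\ge G\K .
\]
By induction this holds for all $t\ge T$. Thus $n(X_t)\to\infty$ with
positive probability, and $\alpha$ is transient. Only finitely many
states have $n(\alpha)<\K T$.
\end{proof}

\section{Stability for Non-idling Policies}\label{sec:nonidling}

A non-idling policy serves $\min(n(X_t),\K)$ messages in slot $t$. In
particular its schedule is full whenever $n(X_t)\ge\K$. Put
\[
\Lambda=\sum_{l,j}\E A_{lj}\left\lceil S_l/\lo_j\right\rceil .
\]
Let $\delta_{lj}\ge0$ be the least number for which $S_l+\delta_{lj}$ is
a sum of quanta $\phi_j(s)$, $s\in\SK$, with repetitions allowed. It
exists because a bounded interval contains only finitely many such sums.
It matters only in the case of equality in~\eqref{eq:out} below.

\begin{theorem}\label{th:one}
Let $\K=1$. Under every non-idling policy the chain is
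\textup{(a)} stable if $\Lambda<1$, and \textup{(b)} unstable if
$\Lambda>1$.
\end{theorem}

\begin{theorem}\label{th:many}
Let $\K\ge2$. The following hold under every non-idling policy.
\begin{itemize}
\item[\textup{(a)}] The chain is stable if $\Lambda<\K$, or if
\begin{equation}\label{eq:in}
\sum_{l,j}\E A_{lj}\,(S_l+\hi_j)<\lo .
\end{equation}
\item[\textup{(b)}] Suppose that, for a non-empty
$B\subseteq\{1,\dots,J\}$,
\begin{equation}\label{eq:out}
\sum_l\sum_{j\in B}S_l\,\E A_{lj}\ \ge\
\max_{s\in\FK}\sum_l\sum_{j\in B}s_{lj}\phi_j(s).
\end{equation}
In case of equality, suppose also that $\delta_{lj}\E A_{lj}>0$ for some
$l$ and some $j\in B$. Then the chain is unstable.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:one} and~\ref{th:many}]
We choose three weights and see what a full schedule $s$ removes. The
first two are positive, so for them $\nu_t=n(X_t)$.

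\emph{Weight $\lceil x/\lo_j\rceil$.} Here $\E a_0=\Lambda$. Each served
message receives at least $\lo_j$ and so loses at least one unit. Hence
$D_t\ge\K$, and Lemmas~\ref{lem:upper} and~\ref{lem:chain} with $b_t=\K$
give stability when $\Lambda<\K$. If $\K=1$ or $J=1$, each served
message receives exactly $\lo_j$ and loses exactly one unit. Then
$D_t=\K$, and Lemma~\ref{lem:lower} gives instability when $\Lambda>\K$.

\emph{Weight $x+\hi_j$.} Here $\E a_0$ is the left side
of~\eqref{eq:in}. A served message loses $\phi_j(s)$ if it stays, and
$x+\hi_j\ge\phi_j(s)$ if it leaves. Hence $D_t\ge\lo$, and
Lemmas~\ref{lem:upper} and~\ref{lem:chain} apply with $b_t=\lo$.

\emph{Weight $x+\delta_{lj}$ for $j\in B$, and $0$ otherwise.} Let $b$
be the right side of~\eqref{eq:out}. The hypothesis of~(b) gives
$\E a_0>b$. A served message with $j\in B$ loses $\phi_j(s)$ if it
stays. If it leaves, then $(S_l-x)+\phi_j(s)$ is a sum of quanta that is
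at least $S_l$, hence at least $S_l+\delta_{lj}$; so its loss
$x+\delta_{lj}$ is at most $\phi_j(s)$. Thus $D_t\le b$, and
Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{corollary}
Fix all parameters except $\K$. For all sufficiently large $\K$ and
every non-idling policy, the chain is \textup{(a)} stable if
$\sum_{l,j}S_l\E A_{lj}<\rho/(1+\rho)$, and \textup{(b)} unstable if
$\sum_{l,j}S_l\E A_{lj}>\rho/(1+\rho)$.
\end{corollary}

\begin{proof}
A full schedule has $P(s)\ge\K\min_jP_j$. So, by~\eqref{eq:quantum},
\[
\phi_j(s)=(1+o(1))\,\frac{\rho}{1+\rho}\,\frac{P_j}{P(s)}
\qquad(\K\to\infty),
\]
uniformly over full $s$ and the power classes $j$ in $s$. Hence
$\hi_j\to0$, and $\sum_{l,j}s_{lj}\phi_j(s)\to\rho/(1+\rho)$ uniformly.
Apply~\eqref{eq:in}, and~\eqref{eq:out} with $B=\{1,\dots,J\}$.
\end{proof}

\begin{corollary}
Let $J=1$ and $\K\ge1$. Under every non-idling policy the chain is
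stable if $\Lambda<\K$ and unstable if $\Lambda>\K$.
\end{corollary}

This was shown above with the first weight.

To pass from messages to nats, let $\phi^*$ be the largest quantum and
put $\theta_l=\rho\ln M_l/(S_l+\phi^*)$. For every quantum $q>0$ we have
$\rho\ln M_l<S_l\le q\lceil S_l/q\rceil\le S_l+\phi^*$, and so
\begin{equation}\label{eq:round}
\theta_l\,\frac q\rho\ \le\ \frac{\ln M_l}{\lceil S_l/q\rceil}\ \le\
\frac{q\ln M_l}{S_l}\ <\ \frac q\rho .
\end{equation}
Alphabet sizes will always grow with $\K$, $\rho$, the powers and the
error probabilities fixed. Then $\theta_l\to1$ as $M_l\to\infty$. Rates
are in nats per slot; multiplying by $W$ gives nats per second.

\begin{corollary}[Capacity Interpretation]
Let $L=J=1$ and $\Gamma=P_1/(N_0W)$. The threshold
$\K\ln M_1/\lceil S_1/\lo_1\rceil$ on the nat arrival rate stays
strictly below $\K\lo_1/\rho$ and tends to it as $M_1\to\infty$. In
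particular, each of its values is exceeded at a larger $M_1$. As
$\rho\downarrow0$, the limit increases to
$\K\ln\bigl(1+\Gamma/((\K-1)\Gamma+1)\bigr)$.
\end{corollary}

This follows from~\eqref{eq:round} with $q=\lo_1$ and
from~\eqref{eq:quantum}.

The next two examples explain the qualifications in
Theorem~\ref{th:many}(b). Both have $L=J=1$ and $\K=2$, and neither is
used in any proof.

\begin{example}[A finite recurrent class]\label{ex:finite}
Let one message arrive with probability $1/2$, and none otherwise. Take
$S_1>4\ln2$, and $P_1$ so large that a message served alone leaves after
one slot. Since $\lo_1<\ln2$, inequality~\eqref{eq:out} is strict. Yet a
system that starts empty never holds two messages, and the empty state
is positive recurrent.
\end{example}

\begin{example}[Recurrence at equality]\label{ex:equality}
Choose $P_{e,1}$ so that $S_1=m\lo_1$ for an integer $m$, and let the
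arrivals be Poisson with mean $2/m$. Then~\eqref{eq:out} is an equality.
With the first weight, $Z_t$ has increments $mA_{11}(t)-2$ as long as
$n(X_t)\ge2$. A non-degenerate random walk with mean zero is almost
surely unbounded below~\cite[Section XII.2]{Fel}, whereas $Z_t\ge0$. So
the finite set $\{n\le1\}$ is reached almost surely from every state,
and it contains a recurrent state. Every state leads to the empty state,
which is therefore recurrent, and whose class is infinite. The
transience asserted at equality in~\cite[Theorem 3.2(b)]{SM} fails here.
\end{example}

\section{Stability for State-Independent Policies}\label{sec:indep}

A state-independent policy consists of a probability distribution $p$ on
$\SK$ and a labelling rule. Each arriving message of class $(l,j)$
independently receives a label $s$ with $s_{lj}>0$, drawn from a fixed
distribution for that class. The triple $(l,j,s)$ is its
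\emph{subclass}, and $\E A_{ljs}$ is the mean number of arrivals of that
subclass per slot. In slot $t$ a schedule $\sigma_t$ is drawn from $p$,
independently of the past and of the arrivals. If $\sigma_t=s$, then
$s_{lj}$ messages of each subclass $(l,j,s)$ are served, or all of them
if fewer are present.

The state now records subclasses, and we leave out those that receive no
arrivals. Section~\ref{sec:model} applies unchanged, with weights
allowed to depend on the subclass. Put
$d_{ljs}=\lceil S_l/\phi_j(s)\rceil$.

\begin{theorem}\label{th:indep}
Let $\K\ge1$. Under a state-independent policy the chain is stable if
\[
\E A_{ljs}<p(s)\,s_{lj}/d_{ljs}
\]
for every subclass $(l,j,s)$ that receives arrivals.
\end{theorem}

\begin{proof}
Fix a subclass. Give its messages the weight $\lceil x/\phi_j(s)\rceil$
and all others the weight $0$. A served message of this subclass
receives at least $\phi_j(s)$, even when $s$ is only partly filled, and
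so loses at least one unit. Hence
$D_t\ge b_t:=s_{lj}\mathbf 1\{\sigma_t=s\}$ whenever $\nu_t\ge\K$. The
$a_t-b_t$ are i.i.d.\ with mean $d_{ljs}\E A_{ljs}-p(s)s_{lj}<0$. By
Lemma~\ref{lem:upper}, the mean number of messages of the subclass is
bounded in time. Sum over subclasses and apply Lemma~\ref{lem:chain}.
\end{proof}

Define
\[
\psi_{lj}(p)=\sum_{s:\,s_{lj}>0}\frac{p(s)s_{lj}}{d_{ljs}},\qquad
c_{lj}(p)=\sum_s\frac{p(s)s_{lj}\phi_j(s)}{\rho},
\]
and, with inequalities between vectors read coordinatewise,
\[
\mathcal R_{in}=\bigcup_p\{\beta:0\le\beta\le\psi(p)\},\qquad
\mathcal C=\bigcup_p\{\beta:0\le\beta\le c(p)\}.
\]

\begin{corollary}\label{cor:inner}
If $\E A\in\eta\,\mathcal R_{in}$ for some $0<\eta<1$, in particular if
$\E A$ is an interior point of $\mathcal R_{in}$, then some
state-independent policy makes the chain stable.
\end{corollary}

\begin{proof}
Choose $p$ with $\E A\le\eta\,\psi(p)$. For each class with
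$\E A_{lj}>0$, use the label $s$ with probability
$p(s)s_{lj}/(d_{ljs}\psi_{lj}(p))$. Then
$\E A_{ljs}\le\eta\,p(s)s_{lj}/d_{ljs}$, and Theorem~\ref{th:indep}
applies.
\end{proof}

\begin{corollary}[Capacity Interpretation]
Fix $p$ and a class with $c_{lj}(p)>0$. The nat rate
$\psi_{lj}(p)\ln M_l$ stays strictly below $c_{lj}(p)$ and tends to it
as $M_l\to\infty$. As $\rho\downarrow0$, the limit increases to
\[
\sum_{s:\,s_{lj}>0}p(s)s_{lj}\ln\left(1+\frac{P_j}{N_0W+P(s)-P_j}\right).
\]
\end{corollary}

For the first assertion, take $q=\phi_j(s)$ in~\eqref{eq:round},
multiply by $p(s)s_{lj}$ and sum. The second follows
from~\eqref{eq:quantum}.

In~\cite{SM}, Corollary~\ref{cor:inner} is stated for all of
$\mathcal R_{in}$. The following example shows that $\eta=1$ cannot be
allowed.

\begin{example}[A boundary point]\label{ex:boundary}
Let $\K=L=J=1$ and $m=\lceil S_1/\lo_1\rceil$. Let the arrivals be
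Poisson with mean $1/m$, a point of $\mathcal R_{in}$. The weight
$\lceil x/\lo_1\rceil$ has $D_t\le1$ and $\E a_0=1$. If the time $\tau$
to empty a non-empty system had finite mean, Wald's identity would give
$0=\E Z_\tau\ge Z_0+\E\sum_{t<\tau}(a_t-1)=Z_0>0$. So the empty state is
not positive recurrent. If $p(1)>0$, every state leads to the empty
state; if $p(1)=0$, no message ever leaves. In neither case is there a
positive recurrent class.
\end{example}

\section{An Outer Bound for All Stationary Policies}\label{sec:outer}

For a probability distribution $p$ on $\SK$ define
\[
\Psi_{lj}(p)=\sum_s\frac{p(s)s_{lj}\phi_j(s)}{S_l},\qquad\text{and let}\quad
\mathcal R_{out}=\bigcup_p\{\beta:0\le\beta\le\Psi(p)\}.
\]

\begin{theorem}\label{th:outer}
Consider a stationary policy that serves at most $\K$ messages per slot.
If the chain has a recurrent state, in particular if it is stable, then
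$\E A\in\mathcal R_{out}$.
\end{theorem}

\begin{proof}
Start in a recurrent state $\alpha$. Fix a path that returns to $\alpha$
infinitely often and on which the arrivals obey the strong law. Let
$p_t(s)$ be the fraction of the first $t$ slots in which the served
messages form the schedule $s$. At a return time $t$, the total residual
of each class is what it was at time $0$. So the requirement that has
arrived is at most the service that was offered:
\[
\frac{S_l}{t}\sum_{i<t}A_{lj}(i)\le\sum_sp_t(s)s_{lj}\phi_j(s)
\qquad\text{for all }l,j.
\]
Since $\SK$ is finite, $p_t$ converges to some distribution $p$ along a
subsequence of return times. In the limit, $\E A\le\Psi(p)$.
\end{proof}

Let $\overline{\mathcal R}_{in}$ and $\overline{\mathcal R}_{out}$ be
the regions of nat rates obtained from $\mathcal R_{in}$ and
$\mathcal R_{out}$ by multiplying coordinate $(l,j)$ by $\ln M_l$.

\begin{corollary}
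With $\theta=\min_l\theta_l$,
\[
\theta\,\mathcal C\subseteq\overline{\mathcal R}_{in}\subseteq
\overline{\mathcal R}_{out}\subseteq\mathcal C .
\]
Hence, as $\min_lM_l\to\infty$ with the other parameters fixed, both
regions converge to $\mathcal C$ in Hausdorff distance.
\end{corollary}

\begin{proof}
Taking $q=\phi_j(s)$ in~\eqref{eq:round}, multiplying by $p(s)s_{lj}$
and summing gives
\[
\theta_l\,c_{lj}(p)\le\psi_{lj}(p)\ln M_l\le\Psi_{lj}(p)\ln M_l
\le c_{lj}(p)
\]
for every $p$. The set $\mathcal C$ is bounded and does not depend on
the alphabet sizes, and $\theta\to1$.
\end{proof}

By Corollary~\ref{cor:inner}, every nat rate vector in the interior of
$\mathcal C$ is therefore carried stably by a state-independent policy
once the alphabets are large enough. By Theorem~\ref{th:outer}, no
stationary policy in this model is stable at a nat rate vector outside
$\mathcal C$.

\end{document}
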